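\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cv}{\mathrm{CV}_{loo}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{For interpolation in any Banach space, minimizing a norm\\ gives the optimal stability exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how stable an interpolating learning rule can be on noiseless convex problems in an infinite dimensional Banach space. Let $q\in[2,\infty]$ be the infimum of the power types of uniform convexity among equivalent norms. For Lipschitz losses and i.i.d.\ data, every interpolating rule has worst case $\cv$ stability at least $\frac14N^{-1/q}$, on average over any $N$ sample sizes. When $q$ is finite, the minimum norm interpolant for one fixed, arbitrarily small perturbation of the norm achieves $N^{-1/q+o(1)}$. Hence, if any way of choosing among interpolants is stable, then minimizing a norm is stable, with an exponent at least as good. The lower bound combines secret sharing with a structure theorem: every such space contains arbitrarily wide trees that realize its index $q$.
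\end{abstract}

\section{Introduction}\label{sec:intro}

A learning algorithm is stable if removing one training example has little effect on its loss at that example. For empirical risk minimization (ERM), suitable forms of stability characterize consistency \cite{BE,MNPR}, and stability remains the right notion for problems in which uniform convergence fails \cite{SSSS}.

In an overparameterized model many hypotheses fit the data exactly, and ERM does not say which one to return. Rangamani, Rosasco and Poggio \cite{RRP} proposed that the usual choice, the interpolant of minimum norm, is the right one because it is the most stable. They showed that for kernel least squares it minimizes an upper bound on cross-validation leave-one-out ($\cv$) stability. A comparison of upper bounds leaves the proposal itself open. An interpolating rule could use a Bayesian posterior, a center of the solution set, or a prior estimated from the data. Could such a rule be much more stable than every rule that minimizes a norm? We answer this question, in the minimax sense, for noiseless convex problems in every infinite dimensional Banach space.

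\paragraph*{Our Contributions:}
\begin{itemize}
\item We prove a lower bound on the $\cv$ stability of \emph{all} interpolating rules, with a universal constant, in terms of the convexity index $q$ of the space. Its exponent is attained by a single minimum norm rule. In Hilbert spaces and in $L_p$, $1<p<\infty$, the usual minimum norm rule is optimal up to a constant factor.
\item The index $q$ is the one that governs adversarial online learning \cite{SST11}. So, at the level of exponents, independence of the data is of no help to a rule that must interpolate. The standard statistical lower bounds cannot show this. There are spaces in which linear prediction has Rademacher complexity $O(n^{-1/2})$ and no interpolating rule has any uniform rate of stability.
\item When the loss is measured in a weaker norm than the hypothesis, we obtain a dichotomy: either a minimum norm rule is stable, or no interpolating rule is.
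\end{itemize}

\paragraph*{Organization:}
Section \ref{sec:setting} describes the learning problems and Section \ref{sec:stab} the notion of stability. Section \ref{sec:main} contains the main theorem and its proof. Earlier work is discussed in Section \ref{sec:related}, and Section \ref{sec:concl} concludes. Three supporting arguments are in the appendices.

\section{Statistical Learning and Interpolation}\label{sec:setting}

Hypotheses are elements of an infinite dimensional real Banach space $(\B,\nor{\cdot})$ with dual $\B^*$. A \emph{problem} consists of a space $Z$ of examples, a loss $V:\B\times Z\to[0,\infty)$ and a distribution $\mu$ on $Z$. The expected risk is $I[f]=\E_zV(f,z)$, and
\[
C_z=\{f\in\B: V(f,z)=0\}
\]
is the set of hypotheses that fit $z$. We fix an exponent $s\in[1,2]$ throughout, and write $[M]=\{1,\dots,M\}$.

\begin{definition}\label{def:adm}
A problem is \emph{admissible} if
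\begin{enumerate}[(i)]
\item each $C_z$ is closed and convex, and $V(f,z)\le\dist(f,C_z)^s$ for all $f$;
\item some $f^*$ with $\nor{f^*}\le1$ belongs to $C_z$ for $\mu$-almost every $z$.
\end{enumerate}
\end{definition}

\begin{remark}[Examples]
Nonnegative convex $1$-Lipschitz losses satisfy (i) with $s=1$. The square loss $(y-f(x))^2$ in a reproducing kernel Hilbert space with $K(x,x)\le1$ satisfies it with $s=2$. More generally, (i) holds for linear regression with vector responses, $V(f,z)=\nor{A_zf-y_z}^s$, where $A_z$ is a linear operator of norm at most one. Our lower bounds use only problems of this last kind.
\end{remark}

For a training set $S=(z_1,\dots,z_n)$ drawn i.i.d.\ from an admissible problem, the ERM solutions form the set $\M_S=\bigcap_iC_{z_i}$. An \emph{interpolating rule} returns a point $f_S\in\M_S$. The rule knows $Z$ and $V$ but not $\mu$. It may be randomized, it may depend on the order and the size of $S$ in any measurable way, and its output may have any norm.

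\subsection{Uniform Convexity and the Minimal Norm Solution}

For a norm $|\cdot|$ equivalent to $\nor{\cdot}$, the \emph{minimum norm rule} is
\[
f_S^\dagger=\argmin_{f\in\M_S}|f|.
\]
The minimizer exists and is unique if $|\cdot|$ is uniformly convex. For $r\ge2$, the norm is \emph{$r$-convex} if for some $c>0$ and all $f,g$,
\begin{equation}\label{eq:rconvex}
\Big|\frac{f+g}2\Big|^r+c\,|f-g|^r\le\frac{|f|^r+|g|^r}2 .
\end{equation}
The \emph{convexity index} of $\B$ is
\[
q=\inf\{r\ge2:\ \B\text{ has an equivalent $r$-convex norm}\}\in[2,\infty],
\]
with the convention $1/\infty=0$. By the theorems of Enflo and Pisier \cite{Enflo,Pisier}, $q$ is finite exactly when $\B$ is superreflexive.

We will use Pisier's theorem in the following form. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A \emph{unit martingale of length $L$} is a sum $\sum_{j\le L}\sigma_j\xi_j$, where each $\xi_j$ is a function of $\sigma_1,\dots,\sigma_{j-1}$ with values in the unit ball of $\B^*$.

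\begin{theorem}[Pisier {\cite[Section 3]{Pisier}}; see also \cite{SST11}]\label{thm:pisier}
Let $1/2\le\alpha<1$. Suppose there is $C$ such that $(\E\nor{\Delta}^2)^{1/2}\le CL^\alpha$ for every $L$ and every unit martingale $\Delta$ of length $L$. Then $\B$ has an equivalent $r$-convex norm for every $r>1/(1-\alpha)$.
\end{theorem}

\section{Error Bounds via Stability}\label{sec:stab}

Let $S$ have $n+1$ points, and let $S_i$ be $S$ without $z_i$. As in \cite{MNPR,RRP}, the expected $\cv$ stability is
\[
\beta_n=\E\big[V(f_{S_i},z_i)-V(f_S,z_i)\big].
\]
Smaller values mean a more stable rule. For an interpolating rule the second term vanishes. So $\beta_n$ does not depend on $i$, and it \emph{equals} the expected excess risk after $n$ examples. For a set $\N$ of $N$ positive integers, put
\[
\beta_\N=\frac1N\sum_{n\in\N}\beta_n,\qquad
\beta^{\sup}_\N=\sup_{\text{admissible problems}}\beta_\N .
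\]
The basic case is $\N=[N]$. We will see that averaging over sample sizes is unavoidable.

\begin{remark}[The choice of interpolant matters]
The following example is from \cite{SSSS}. In $\ell_2$, let $z$ be a uniformly random set of coordinates, and let $V(f,z)$ be the $s$-th power of the norm of $f$ restricted to $z$. Almost surely some coordinate $j$ occurs in no training example. Returning the unit vector $e_j$ interpolates and gives $\beta_n=1/2$ for all $n$. Thus a bound on the norm of the output does not imply stability.
\end{remark}

Minimum norm rules are controlled by a familiar telescoping argument. For kernel least squares it is due to Liang and Recht \cite{LR}.

\begin{lemma}[Stability of minimum norm rules]\label{lem:upper}
Let $|\cdot|$ be a norm with $\nor f\le|f|\le2\nor f$. Suppose that for some $\tau,c>0$ and $r\ge2$,
\begin{equation}\label{eq:U}
\Big|\frac{f+g}2\Big|^\tau+c\,\nor{f-g}^r\le\frac{|f|^\tau+|g|^\tau}2
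\qquad\text{whenever }\nor f,\nor g\le2 .
\end{equation}
Then its minimum norm rule satisfies $\beta^{\sup}_\N\le\big(2^{\tau-1}/(cN)\big)^{s/r}$ for every set $\N$ of $N$ sample sizes.
\end{lemma}

\begin{proof}
By \eqref{eq:U} the norm is uniformly convex, so the rule is well defined. Let $f_n$ be its output on $z_1,\dots,z_n$. Then $\nor{f_n}\le|f_n|\le|f^*|\le2$. The midpoint of $f_n$ and $f_{n+1}$ fits the first $n$ examples, so its norm is at least $|f_n|$. Hence \eqref{eq:U} gives
\[
2c\,\nor{f_{n+1}-f_n}^r\le|f_{n+1}|^\tau-|f_n|^\tau .
\]
Since $f_{n+1}\in C_{z_{n+1}}$, we have $V(f_n,z_{n+1})\le\nor{f_{n+1}-f_n}^s$. Summing yields $\sum_nV(f_n,z_{n+1})^{r/s}\le2^{\tau-1}/c$. As $r\ge s$, Jensen's inequality finishes the proof.
\end{proof}

This proof makes no real use of the independence of the examples, so one might expect a rule designed for i.i.d.\ data to achieve a better exponent. We show next that none does.

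\section{$\cv$ Stability of Interpolating Rules}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\B$ be an infinite dimensional Banach space with convexity index $q\in[2,\infty]$. Below, $\N$ is an arbitrary set of $N$ sample sizes.
\begin{enumerate}[(a)]
\item Every interpolating rule satisfies
\[
\beta^{\sup}_\N\ \ge\ 4^{-s}N^{-s/q}.
\]
\item Let $q<\infty$ and $0<\varepsilon\le1$. There is a norm with $\nor f\le|f|\le(1+\varepsilon)\nor f$ whose minimum norm rule satisfies
\[
\beta^{\sup}_\N\ \le\ C_rN^{-s/r}\qquad\text{for every }r>q .
\]
The norm does not depend on $r$ or $\N$, and $C_r$ does not depend on $\N$.
\item If $\nor\cdot$ is itself $q$-convex, its minimum norm rule satisfies $\beta^{\sup}_\N\le CN^{-s/q}$, with $C$ independent of $\N$.
\end{enumerate}
\end{theorem}

Together, (a) and (b) turn one finite guarantee for an arbitrary rule into a rate for a minimum norm rule.

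\begin{corollary}
Let $\alpha\ge0$. Suppose that some interpolating rule satisfies $\beta^{\sup}_\N<4^{-s}N^{-\alpha}$ for a single set $\N$. Then $\B$ is superreflexive, and the rule in (b) satisfies $\beta^{\sup}_\N=O(N^{-\alpha'})$ for some $\alpha'>\alpha$ and all $\N$.
\end{corollary}

Indeed, (a) forces $s/q>\alpha$. The hard problems in (a) depend on $\N$, but the exponent is already forced by one problem. The proof is in Appendix \ref{app:single}.

\begin{corollary}\label{cor:single}
For every interpolating rule there is an admissible problem on which
\[
\limsup_{N\to\infty}\frac{\log\beta_{[N]}}{\log N}\ge-\frac sq .
\]
\end{corollary}

\begin{remark}[Peaks of the learning curve]
For $N=1$, part (a) says that no interpolating rule can avoid a peak of constant height at a prescribed sample size, however large. The proof of Lemma \ref{lem:upper} shows that the rule in (b) has $\beta_n>h$ for only $O(h^{-r/s})$ values of $n$. What a rule can control is the number of high peaks.
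\end{remark}

In function spaces the loss is often controlled by a weaker norm, such as the supremum norm. Minimum norm rules remain universal in a qualitative sense, as we prove in Appendix \ref{app:weak}.

\begin{theorem}\label{thm:weak}
Let $\nor\cdot_0\le\nor\cdot$ be a second norm on $\B$, and measure the distance in Definition \ref{def:adm}(i) with $\nor\cdot_0$. Exactly one of the following holds.
\begin{enumerate}[(A)]
\item There is a norm $|\cdot|$ equivalent to $\nor\cdot$ such that every interpolating rule with $|f_S|\le\inf_{f\in\M_S}|f|+2^{-n}$ on samples of size $n$ has $\beta^{\sup}_\N\to0$ as $N\to\infty$, uniformly in $\N$.
\item There is $c>0$ such that $\beta^{\sup}_\N\ge c$ for every interpolating rule and every $\N$.
\end{enumerate}
\end{theorem}

The slack $2^{-n}$ is there because the infimum need not be attained.

\subsection{Key lemmas}

We regard $[M]^\ell$ as the set of leaves of a rooted tree whose nodes of depth $k$ are the elements of $[M]^k$. We write $v\preceq\theta$ if the node $v$ is a prefix of the leaf $\theta$. For real coefficients $p=(p_\theta)$, let $p(v)=\sum_{\theta\succeq v}p_\theta$.

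\begin{definition}
A \emph{tree of width $M$ with gaps $a_1,\dots,a_\ell\ge0$} is a linearly independent family $(f_\theta)_{\theta\in[M]^\ell}$ in the unit ball of $\B$ such that
\begin{equation}\label{eq:tree}
\Big\lVert\sum_\theta p_\theta f_\theta\Big\rVert\ge a_k\,|p(v)|
\end{equation}
for all $p$, all $1\le k\le\ell$ and all nodes $v$ of depth $k$.
\end{definition}

The first lemma converts each level of a wide tree into instability at one sample size. At that sample size the data leave exactly two candidate nodes. An interpolant must put weight at least $1/2$ on one of them, and the next example eliminates the wrong one.

\begin{lemma}[Wide trees force instability]\label{lem:hide}
Let $1\le n_1<\dots<n_N$ and $0<\varepsilon<1$. There is an $M$ with the following property. Given a tree of width $M$ with gaps $a_1,\dots,a_\ell$, where $\ell\le N$, there are a finite set $Z$, affine subspaces $C_z$, and finitely many distributions $\mu_\theta$ on $Z$, such that:
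\begin{enumerate}[(i)]
\item each $\mu_\theta$ is admissible for the loss $V(f,z)=\dist(f,C_z)^s$;
\item for every interpolating rule and every $k\le\ell$, if $\theta$ is uniform and $(S,z)\sim\mu_\theta^{n_k+1}$, then $R=\dist(f_S,C_z)$ satisfies
\[
\E R\ge(1-\varepsilon)\frac{a_k}2,\qquad\PP\Big(R\ge\frac{a_k}2\Big)\ge\frac{1-\varepsilon}2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\F$ be a finite field with $Q\ge(n_N+1)^2/\varepsilon$ elements, and put $M=2Q^{n_N}$. Let $\mathcal P_k$ be the set of polynomials over $\F$ of degree at most $n_k$ whose coefficient of degree $n_k$ is $0$ or $1$. It has $2Q^{n_k}\le M$ elements, so we may identify it with a subset of $[M]$. Then $\Theta=\mathcal P_1\times\dots\times\mathcal P_\ell$ is a set of leaves. For $\theta=(P_1,\dots,P_\ell)$ and $t\in\F$, write $\theta(t)=(P_1(t),\dots,P_\ell(t))$.

Let $Z=\F\times\F^\ell$. For $z=(t,y)$ define
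\[
C_z=\text{affine hull of }\{f_\vartheta:\ \vartheta\in\Theta,\ \vartheta(t)=y\}.
\]
This set is nonempty because each $\mathcal P_k$ contains the constants. Let $\mu_\theta$ be the law of $(t,\theta(t))$ with $t$ uniform in $\F$. Then (i) holds with $f^*=f_\theta$.

Fix $k$ and put $n=n_k$. Let $t_1,\dots,t_n$ be the first coordinates of the training examples, and $t$ that of the test example $z$. With probability at least $1-\varepsilon$ these $n+1$ elements are distinct. Condition on such values, on $S$, and on the randomness of the rule. Then $f_S$ is fixed, and $\theta$ is uniform on the set $\Theta_S$ of leaves consistent with $S$. This set is a product over the $\ell$ components.

For $j<k$ we have $n_j<n$, so $S$ determines $P_j$. For $P_k$ there are exactly two possibilities $P^0$ and $P^1$, one for each value of the top coefficient, and
\begin{equation}\label{eq:differ}
P^1(t)-P^0(t)=\prod_{i\le n}(t-t_i)\ne0 .
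\end{equation}
Thus each leaf of $\Theta_S$ lies below one of two nodes $v_0,v_1$ of depth $k$, and $\theta$ lies below each of them with conditional probability $1/2$.

The output $f_S$ belongs to every $C_{z_i}$. By linear independence, $f_S=\sum_\vartheta p_\vartheta f_\vartheta$ with $p$ supported on $\Theta_S$ and $\sum_\vartheta p_\vartheta=1$. Therefore
\[
p(v_0)+p(v_1)=1 .
\]
Suppose that $\theta\succeq v_0$. By \eqref{eq:differ}, no leaf below $v_1$ is consistent with $z$. So every element of $C_z$ has zero coefficients below $v_1$, and \eqref{eq:tree} gives $R\ge a_k|p(v_1)|$. In the same way, $R\ge a_k|p(v_0)|$ if $\theta\succeq v_1$. The average of these two bounds is at least $a_k/2$, and so is the larger one. This proves (ii).
\end{proof}

This loss is a regression loss $\nor{A_zf-y_z}^s$, with $A_z$ the quotient map by the linear subspace parallel to $C_z$.

The usual witnesses of poor convexity are binary martingales, and these are too narrow for Lemma \ref{lem:hide}. Our main geometric result provides trees of any width with no loss in the exponent.

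\begin{lemma}[Every space contains wide trees]\label{lem:tree}
For all positive integers $N,M$ and all $0<\Omega<N^{1-1/q}$, the space $\B$ contains a tree of width $M$ with gaps $a_1,\dots,a_\ell$, where $\ell\le N$ and $\sum_ka_k\ge\Omega/2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\N=\{n_1<\dots<n_N\}$. Take $M$ from Lemma \ref{lem:hide}, and then a tree from Lemma \ref{lem:tree}. Bounding the worst case below by the average over $\theta$ and using Jensen's inequality twice,
\[
\beta^{\sup}_\N\ge\frac1N\sum_{k\le\ell}\Big(\frac{(1-\varepsilon)a_k}2\Big)^s\ge\Big(\frac{(1-\varepsilon)\Omega}{4N}\Big)^s .
\]
Letting $\varepsilon\to0$ and $\Omega\to N^{1-1/q}$ gives (a). Part (c) is Lemma \ref{lem:upper} with $\tau=r=q$. Part (b) follows from the same lemma, applied to the norm constructed in Appendix \ref{app:norm}.
\end{proof}

\begin{remark}[Classical spaces]
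In a Hilbert space, take orthonormal vectors $e_v$ indexed by the nodes of depth $1,\dots,N$, and let $f_\theta=N^{-1/2}\sum_{v\preceq\theta}e_v$. All gaps equal $N^{-1/2}$, so every interpolating rule has $\beta^{\sup}_\N\ge2^{-s}N^{-s/2}$. The projection inequality $\nor{f_{n+1}-f_n}^2\le\nor{f_{n+1}}^2-\nor{f_n}^2$ gives $\beta^{\sup}_\N\le N^{-s/2}$ for the minimum norm rule, which is therefore optimal within a factor $2^s$. Part (c) also covers $L_p$ and the Schatten classes for $1<p<\infty$, with $q=\max(2,p)$ \cite{BCL}.
\end{remark}

\subsection{Proof of Lemma \ref{lem:tree}}

Fix an integer $D$ and consider a game with $N$ rounds. In round $k$, Player I names a subspace $E_k\subset\B$ of dimension at most $D$. Player II answers with a functional $\varphi_k$ in the unit ball of $\B^*$ that vanishes on $E_k$. The payoff to Player II is
\[
\Pi=\sup_{\nor f\le1}\ \sum_{k\le N}\varphi_k(f)_+,\qquad x_+=\max(x,0).
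\]
For nonnegative numbers $\lambda_k$, this definition gives
\begin{equation}\label{eq:payoff}
\Big\lVert\sum_k\lambda_k\varphi_k\Big\rVert\le\Pi\,\max_k\lambda_k .
\end{equation}

\begin{lemma}\label{lem:game}
For every $D$ and every $0<\Omega<N^{1-1/q}$, Player II has a strategy that guarantees $\Pi>\Omega$.
\end{lemma}

\begin{proof}
First let $\Omega<\sqrt N$, and choose $1<\kappa<\sqrt N/\Omega$. By Dvoretzky's theorem \cite{Dvoretzky}, $\B^*$ has a subspace of dimension $D+N$ carrying a Euclidean norm with $\nor\varphi\le\nor\varphi_2\le\kappa\nor\varphi$. In each round Player II picks a Euclidean unit vector of this subspace that vanishes on $E_k$ and is orthogonal to the earlier answers. These are fewer than $D+N$ linear conditions, so the move exists. Then $\Pi\ge\nor{\sum_k\varphi_k}\ge\sqrt N/\kappa>\Omega$.

Now let $\sqrt N\le\Omega<N^{1-1/q}$, which forces $N\ge2$. A game with finitely many rounds is determined. So if the lemma fails, Player I has a strategy that guarantees $\Pi\le\Omega$. We show that this strategy makes martingales in $\B^*$ grow too slowly.

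Choose $m\ge2$ so large that $\rho=N^{1/m}\Omega$ satisfies
\[
\sqrt N<\rho<N^{1-1/q}.
\]
Write $\nor Y_{(m)}=(\E\nor Y^m)^{1/m}$, and let $T(L)$ be the supremum of $\nor\Delta_{(m)}$ over unit martingales $\Delta$ of length $L$. The function $T$ is nondecreasing, and $T(L)\le L$.

Cut a unit martingale of length $NL$ into $N$ consecutive blocks of length $L$, with sums $\Delta_1,\dots,\Delta_N$. For each realization of the signs, we play against the strategy of Player I as follows. When $E_k$ is named, let $\chi_k\in\B^*$ be a norm preserving extension of the restriction of $\Delta_k$ to $E_k$, chosen as a function of the signs in the first $k$ blocks. Put $g_k=\Delta_k-\chi_k$. Answer with $\varphi_k=g_k/\nor{g_k}$, or with $0$ if $g_k=0$. This move is legal. Moreover, $E_k$ depends only on the signs in the first $k-1$ blocks.

Condition on those signs. Then $\Delta_k$ is a unit martingale of length $L$, and $E_k$ is fixed. Let $(e_l)$ be an Auerbach basis of $E_k$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $\nor{\chi_k}\le\sum_l|\Delta_k(e_l)|$. Each $\Delta_k(e_l)$ is a sum of $L$ scalar martingale differences bounded by one. By Azuma's inequality, its $m$-th moment is at most $(c_m\sqrt L)^m$ for a constant $c_m$. Hence
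\[
\nor{\chi_k}_{(m)}\le c_mD\sqrt L,\qquad\nor{g_k}_{(m)}\le T(L)+c_mD\sqrt L .
\]
By \eqref{eq:payoff}, for every realization of the signs,
\[
\Big\lVert\sum_kg_k\Big\rVert\le\Omega\max_k\nor{g_k}\le\Omega\Big(\sum_k\nor{g_k}^m\Big)^{1/m}.
\]
Taking $m$-th moments and adding back the $\chi_k$, we obtain
\begin{equation}\label{eq:rec}
T(NL)\le\rho\,T(L)+C\sqrt L,\qquad C=(\rho+N)c_mD .
\end{equation}
The dimension $D$ enters only through the lower order term. With $L=N^j$, inequality \eqref{eq:rec} reads
\[
\frac{T(N^{j+1})}{\rho^{j+1}}\le\frac{T(N^j)}{\rho^j}+\frac C\rho\Big(\frac{\sqrt N}\rho\Big)^j .
\]
The last terms are summable, so $T(N^j)=O(\rho^j)$. By monotonicity, $T(L)=O(L^\alpha)$ with $\alpha=\log\rho/\log N\in(1/2,\,1-1/q)$. Theorem \ref{thm:pisier} now gives $q\le1/(1-\alpha)<q$, a contradiction.
\end{proof}

It remains to extract a tree from the strategy of Player II. Given $N$, $M$ and $\Omega$, choose $\Omega'\in(\Omega,N^{1-1/q})$. Then choose $0<\delta\le1/2$ so small that
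\begin{equation}\label{eq:delta}
\frac{\Omega'-N\delta}{2+4\delta}\ge\frac\Omega2 .
\end{equation}
Put $\Lambda=M^N$ and $\eta=\delta^2/\Lambda$. Partition $[-1,1]$ into finitely many intervals, say $J$, of length at most $\eta$, and call them cells. Set
\[
M_1=M(J^\Lambda+1),\qquad M_2=M_1J^N,\qquad D=M_2^N .
\]
By Lemma \ref{lem:game}, Player II has a strategy that guarantees $\Pi>\Omega'$ for this $D$.

\paragraph{Step 1: a triangular system.}
Traverse the tree of width $M_2$ and depth $N$ depth first, from left to right. Each path from the root will be a play of the game. On reaching a node $v$ other than the root, let Player I name the span of the vectors $f_\theta$ attached to the leaves already visited. Let $\varphi_v$ be the answer of Player II, given the earlier moves on the path to $v$. At a leaf $\theta$ the play is complete, and we attach a vector $f_\theta$ of the unit ball with
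\[
\sum_{v\preceq\theta}\varphi_v(f_\theta)_+>\Omega' .
\]
Say that $\theta$ is \emph{left of} $v$ if it was visited before $v$. By construction,
\begin{equation}\label{eq:left}
\varphi_v(f_\theta)=0\qquad\text{whenever $\theta$ is left of $v$.}
\end{equation}

\paragraph{Step 2: equal values along branches.}
Color each leaf $\theta$ by the sequence of cells containing the $N$ numbers $\varphi_v(f_\theta)$, $v\preceq\theta$. There are at most $J^N$ colors. Working upwards, give each node a color shared by at least $M_1$ of its children. This yields a subtree of width $M_1$ whose leaves all have the same color. Let $b_1,\dots,b_N$ be the numbers belonging to one of its leaves. Then $\sum_k(b_k)_+>\Omega'$. Within the subtree, $|\varphi_v(f_\theta)-b_k|\le\eta$ whenever $v\preceq\theta$ and $v$ has depth $k$.

\paragraph{Step 3: cancellation on the right.}
We select a further subtree of width $M$, again depth first, but now from right to left. Start at the root. Split the $M_1$ children of each selected node into $M$ consecutive groups of size $J^\Lambda+1$. When a group is reached, at most $\Lambda$ leaves have been selected so far. By the pigeonhole principle the group contains two nodes $v$ and $v'$, with $v$ to the left of $v'$, such that
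\[
|\varphi_v(f_\theta)-\varphi_{v'}(f_\theta)|\le\eta\qquad\text{for all leaves $\theta$ selected so far.}
\]
Select $v$, discard the rest of the group, and put $\psi_v=\varphi_v-\varphi_{v'}$. Complete the selection below $v$ before moving to the next group.

Consider a selected node $v$ of depth $k$ and a selected leaf $\theta$. There are three cases.
\begin{itemize}
\item If $\theta$ was selected before $v$, then $|\psi_v(f_\theta)|\le\eta$ by the choice of $v'$.
\item If $\theta\succeq v$, then $\theta$ is left of $v'$, so $\psi_v(f_\theta)=\varphi_v(f_\theta)$ by \eqref{eq:left}.
\item Otherwise $\theta$ is left of both $v$ and $v'$, so $\psi_v(f_\theta)=0$.
\end{itemize}
In all cases,
\begin{equation}\label{eq:almost}
\big|\psi_v(f_\theta)-b_k\mathbf 1\{v\preceq\theta\}\big|\le\eta,\qquad\nor{\psi_v}\le2 .
\end{equation}

\paragraph{Step 4: removing the errors.}
Let $\ell$ be the last index with $b_\ell\ge\delta$. It exists because $\Omega'>N\delta$. Keep one selected leaf below each selected node of depth $\ell$, and index its vector by that node. This gives a family $(f_\theta)_{\theta\in[M]^\ell}$ that satisfies \eqref{eq:almost} for $k\le\ell$. For $f=\sum_\theta p_\theta f_\theta$ and $v$ of depth $k\le\ell$, applying $\psi_v$ to $f$ gives
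\begin{equation}\label{eq:pre}
|b_k|\,|p(v)|\le2\nor f+\eta\nor p_1 .
\end{equation}
Summing over the at most $\Lambda$ nodes of depth $\ell$, we get $\delta\nor p_1\le2\Lambda\nor f+\delta^2\nor p_1$. Hence $\nor p_1\le4\Lambda\nor f/\delta$, and the family is linearly independent. Substituting this bound in \eqref{eq:pre} gives
\[
|b_k|\,|p(v)|\le(2+4\delta)\nor f .
\]
So \eqref{eq:tree} holds with $a_k=(b_k)_+/(2+4\delta)$. Finally $\sum_{k\le\ell}(b_k)_+\ge\Omega'-N\delta$, and \eqref{eq:delta} gives $\sum_ka_k\ge\Omega/2$. This proves Lemma \ref{lem:tree}.\qed

\section{Remarks and Related Work}\label{sec:related}

Most work on minimum norm interpolation bounds the error of that rule alone. Besides \cite{RRP} and \cite{LR}, this includes the analysis of noisy regression under $2$-uniform convexity \cite{KB} and conditions for the stability of minimum norm deep networks \cite{Harzli}. Our upper bounds are direct extensions of the argument in \cite{LR}. The new part is the matching lower bound. In optimal recovery \cite{MR}, where the target is chosen after the sample, the minimum norm interpolant is optimal within a factor two. But so is every interpolant in the unit ball, so that criterion does not single out norm minimization. When the covariance of the data is known, other interpolants can be better \cite{OR}, which is one reason to make the comparison a minimax one.

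The closest result in spirit is the universality of mirror descent, due to Srebro, Sridharan and Tewari \cite{SST11}. Its lower bound uses an adaptive adversary who follows a martingale. For i.i.d.\ data, the standard lower bounds come from linear losses and are expressed through Rademacher type \cite{Sridharan}. The two notions can be very far apart. James constructed a nonreflexive space of type $2$ \cite{James}. If $\B$ is its dual, linear prediction over the unit ball has Rademacher complexity $O(n^{-1/2})$, as in a Hilbert space. Yet $q=\infty$, so every interpolating rule has $\beta^{\sup}_\N\ge4^{-s}$ for all $\N$.

Failures of ERM in stochastic convex optimization were found in \cite{SSSS,Feldman}, and upper bounds for all ERMs appear in \cite{CLY}. In \cite{SSSS} and in the recent work of Burla and Livni \cite{BL}, all ERM solutions are bad at a given sample size, in Euclidean space. That cannot happen in our setting, since $f^*$ is always an ERM solution. A lower bound has to hide $f^*$ from the learner, and to do so at many sample sizes at once.

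Several tools in the proof are borrowed. The polynomial encoding in Lemma \ref{lem:hide} is Shamir's secret sharing scheme \cite{Shamir}. Secret sharing was used for a different learning lower bound in \cite{JAD}. The game in Lemma \ref{lem:game} is a variant, with bounded codimension, of the asymptotic games of Maurey, Milman and Tomczak-Jaegermann \cite{MMT}. Deriving an exponent from a submultiplicative inequality follows Maurey and Pisier \cite{MP,Pisier}. Lemma \ref{lem:tree} can be read as a counterpart, for the convexity index, of their theorem that the Rademacher cotype index is witnessed by finite dimensional $\ell_q$ spaces.

\section{Conclusions}\label{sec:concl}

For noiseless convex problems, the best stability exponent among all interpolating rules is $s/q$. Whenever it is positive, a minimum norm rule attains it. In this sense the principle proposed in \cite{RRP} holds in every infinite dimensional Banach space, provided that the norm may be perturbed slightly.

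The result concerns exact interpolation and worst case distributions, and the hard problems have vector responses of very high dimension. It does not address label noise or approximate interpolation. We do not know whether the factor $N^{o(1)}$ between the best interpolating rule and the best minimum norm rule can be removed in general, or whether the optimal exponents also agree in the setting of Theorem \ref{thm:weak}.

\appendix

\section{One Norm for All Exponents}\label{app:norm}

We construct the norm in Theorem \ref{thm:main}(b) by the standard method of summing squares. Choose $r_j\to q$ and equivalent $r_j$-convex norms $|\cdot|_j$, scaled so that $|f|_j\le\nor f/2$. Define
\[
|f|^2=\nor f^2+\varepsilon\sum_{j\ge1}2^{-j}|f|_j^2 .
\]
Then $\nor f\le|f|\le(1+\varepsilon)\nor f$. We check \eqref{eq:U} with $\tau=2$ for every $r>q$.

Fix $j$ with $h:=r_j\le r$, and let $\nor f,\nor g\le2$. Put $x=|f|_j$, $y=|g|_j$, $u=(x+y)/2$ and $w=|(f+g)/2|_j$. These numbers lie in $[0,1]$, and $w\le u$. On $[0,1]$, the second derivative of $t^h$ is at most $h(h-1)$, and the derivative of $t^{h/2}$ is at most $h/2$. Therefore
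\[
\frac{x^h+y^h}2-u^h\le\frac{h(h-1)}2\Big(\frac{x^2+y^2}2-u^2\Big),\qquad u^h-w^h\le\frac h2(u^2-w^2).
\]
Adding these inequalities and using \eqref{eq:rconvex} for $|\cdot|_j$, with constant $c_j$, gives
\[
\frac{x^2+y^2}2-w^2\ge\frac{c_j}{h^2}\,|f-g|_j^h .
\]
The norms are equivalent and $\nor{f-g}\le4$, so the right side is at least a constant times $\nor{f-g}^r$. All other terms in $|\cdot|^2$ are convex, and \eqref{eq:U} follows.

\section{A Single Hard Problem}\label{app:single}

We prove Corollary \ref{cor:single}. A closed subspace of finite codimension has the same index $q$ as $\B$. Indeed, an $r$-convex norm restricts to the subspace, and an $r$-convex norm on the subspace extends by an $\ell_r$ sum with a Euclidean norm on a complement.

Let $N_j=2^{j^2}$ and $Y_1=\B$. Given $Y_j$, apply Lemmas \ref{lem:hide} and \ref{lem:tree} inside $Y_j$, with sample sizes $1,\dots,N_j$, with $\varepsilon=1/2$, and with $\Omega=\frac12N_j^{1-1/q}$. Mark the resulting objects with a superscript $j$, and let $F_j$ be the span of the tree. Choose finitely many functionals of norm one whose maximum is at least $\nor f/2$ at every $f\in F_1+\dots+F_j$. Let $Y_{j+1}$ be their common kernel in $Y_j$.

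Then $\nor f\le2\nor{f+g}$ for $f\in F_1+\dots+F_j$ and $g\in Y_{j+1}$. So on the closed span $Y$ of all the $F_j$, the coordinate projections $\pi_j:Y\to F_j$ have norm at most $4$. Define
\[
Z=\prod_jZ^j,\qquad C_z=\{f\in Y:\ 2^j\pi_jf\in C^j_{z^j}\text{ for all }j\},\qquad V(f,z)=\dist(f,C_z)^s .
\]
Each $C_z$ is nonempty, since each $C^j_{z^j}$ meets the unit ball. For $\theta=(\theta^j)_j$, the product $\mu_\theta$ of the distributions $\mu^j_{\theta^j}$ is admissible, with $f^*=\sum_j2^{-j}f^j_{\theta^j}$.

Fix an interpolating rule, and draw the $\theta^j$ independently and uniformly. If all other coordinates are treated as internal randomness, $S^j\mapsto2^j\pi_jf_S$ is a randomized interpolating rule for the $j$-th family. Moreover,
\[
\dist(f_S,C_z)\ge2^{-j-2}\dist\big(2^j\pi_jf_S,\ C^j_{z^j}\big).
\]
Let $u^j_k(\theta)$ be the probability, given $\theta$, that the distance on the right is at least $a^j_k/2$ at sample size $k$. Put
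\[
U_j(\theta)=\frac{\sum_ka^j_ku^j_k(\theta)}{\sum_ka^j_k}\in[0,1].
\]
Lemma \ref{lem:hide} gives $\E U_j\ge1/4$. By Fatou's lemma applied to $1-U_j$, some $\theta$ has $U_j(\theta)\ge1/5$ for infinitely many $j$. For the problem $\mu_\theta$ and these $j$, Jensen's inequality gives
\[
\beta_{[N_j]}^{1/s}\ge\frac{2^{-j-2}}{N_j}\sum_k\frac{a^j_k}2\,u^j_k(\theta)\ge\frac{2^{-j}}{160}\,N_j^{-1/q}.
\]
Since $2^{-j}=N_j^{-1/j}$, the corollary follows.

\section{$\cv$ Stability with Two Norms}\label{app:weak}

We prove Theorem \ref{thm:weak}. We use the characterization of super weakly compact operators due to Beauzamy and Heinrich \cite{Beauzamy,Heinrich}, which extends theorems of James and Enflo. Applied to the inclusion of $\B$ into its completion under $\nor\cdot_0$, it says that one of the following holds.
\begin{enumerate}
\item[(A$'$)] There is a norm $|\cdot|$ equivalent to $\nor\cdot$ with this property: for every $\varepsilon>0$ there is $\delta>0$ such that $|f|,|g|\le1$ and $\nor{f-g}_0\ge\varepsilon$ imply $|(f+g)/2|\le1-\delta$.
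\item[(B$'$)] There is $\gamma>0$ such that for every $m$ there are $f_1,\dots,f_m$ in the unit ball of $\B$ and linear functionals $\varphi_1,\dots,\varphi_m$ with $|\varphi_j(f)|\le\nor f_0$ and $\varphi_j(f_i)=\gamma\mathbf 1\{j\le i\}$.
\end{enumerate}

Suppose (B$'$) holds. Take $m=M^N$ and assign the $f_i$ to the leaves $[M]^N$ in lexicographic order. They are linearly independent. The leaves below a node $v$ form an interval $\{j,\dots,j'\}$. With $\varphi_{m+1}=0$, the functional $\varphi_j-\varphi_{j'+1}$ takes the value $\gamma\,p(v)$ at $\sum_\theta p_\theta f_\theta$. Hence \eqref{eq:tree} holds for $\nor\cdot_0$ with all gaps equal to $\gamma/2$. The proof of Lemma \ref{lem:hide} applies unchanged with distances measured in $\nor\cdot_0$, and gives (B) with $c=(\gamma/4)^s$.

Suppose (A$'$) holds, and scale the norm so that $|f|\le\nor f\le\kappa|f|$. Let $f_n$ be the output of the rule on $z_1,\dots,z_n$, and let $\nu_n\le1$ be the infimum of $|\cdot|$ over the interpolants of these examples. The sequence $\nu_n$ is nondecreasing, so
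\[
|f_n|,\ |f_{n+1}|\le\rho_n:=\nu_{n+1}+2^{-n}\le2 .
\]
Fix $\varepsilon>0$, and suppose that $\nor{f_n-f_{n+1}}_0\ge2\varepsilon$. Then $\rho_n\ge\varepsilon/\kappa$. The midpoint of $f_n$ and $f_{n+1}$ fits the first $n$ examples, so (A$'$), applied to $f_n/\rho_n$ and $f_{n+1}/\rho_n$, gives $\nu_n\le(1-\delta)\rho_n$. Thus
\[
\nu_{n+1}-\nu_n+2^{-n}\ge\delta\varepsilon/\kappa .
\]
The left sides sum to at most $2$ over $n\ge1$, so this happens for at most $2\kappa/(\delta\varepsilon)$ values of $n$. For every $n$ we have $V(f_n,z_{n+1})\le\nor{f_n-f_{n+1}}_0^s\le(4\kappa)^s$. Therefore
\[
\beta^{\sup}_\N\le(2\varepsilon)^s+\frac{2\kappa(4\kappa)^s}{\delta\varepsilon N},
\]
which gives (A). The two alternatives clearly exclude each other.\qed

\begin{remark}[Bounded variation]
Let $\B$ consist of the functions of bounded variation on $[0,1]$, with norm $|f(0)|+\mathrm{Var}(f)$, and let $\nor\cdot_0$ be the supremum norm. Step functions and point evaluations give (B$'$) with $\gamma=1$. So every interpolating rule has $\beta^{\sup}_\N\ge4^{-s}$ for all $\N$, although the unit ball is a class of functions with Rademacher complexity $O(n^{-1/2})$.
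\end{remark}

\end{document}
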